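# Iterative Maximum Likelihood Ranking under Synthetic Data Augmentation: Infinitely Many Rounds, the Sharp Sparsity Threshold, and Exact Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum likelihood estimator (MLE) in the Bradley–Terry–Luce model when it is repeatedly refitted on one real dataset together with its own accumulated synthetic comparisons. Each round uses an Erdős–Rényi graph $\mathcal G(n,p)$ with $L$ comparisons per edge. Jin and Yu (2026) proved optimal $\ell_2$ and $\ell_\infty$ rates for polynomially many rounds, under conditions that force $np\gtrsim\sqrt{n\log n/L}$, and left the sparsest regime open. We prove these rates simultaneously for all rounds and for every $L$ whenever $p\ge(1+\varepsilon)p_c$, where $p_c\asymp\log n/n$ is explicit. The threshold is sharp: for $p\le(1-\varepsilon)p_c$, the first MLE fails to exist with probability tending to one. We also show that the iterates converge, and we find their exact error. In the limit, the squared $\ell_2$ error is $\pi^2/6$ times that of the real-data MLE. When $np\gg\log n$, the same factor governs the entrywise error and exact top-$K$ recovery.

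## 1 Introduction

Pairwise comparisons are used to rank sports teams, products and language models. The standard model for such data is the Bradley–Terry–Luce (BTL) model (Bradley and Terry, 1952; Luce, 1959). It gives each of $n$ items a score $\theta_i^*$ and sets
$$\mathbb P(i\text{ beats }j)=\sigma(\theta_i^*-\theta_j^*),\qquad \sigma(x)=1/(1+e^{-x}).$$
If each pair is observed with probability $p$ and then compared $L$ times, the optimal estimation rates are $1/\sqrt{pL}$ in $\ell_2$ and $\sqrt{\log n/(npL)}$ in $\ell_\infty$ (Chen et al., 2019, 2022).

Human comparisons are costly, so they are often supplemented with comparisons generated by a fitted model. Repeated training on such output can destroy accuracy, which is known as *model collapse* (Shumailov et al., 2024). Jin and Yu (2026) studied this question for the BTL model when all real and synthetic data are kept. Their Theorem 3.1 gives both optimal rates at round $t$, provided that $t$ and $L$ are polynomial in $n$ and
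$$\log t\left[\frac{\sqrt{\log n}}{\sqrt{nL}\,p}+\frac1{\sqrt{np}}\Big(1+\frac{\log n}{\sqrt{np}}\Big)\right]=O(1).\tag{1.1}$$
For bounded $L$, even one synthetic round therefore needs average degree at least of order $\sqrt{n\log n}$. They ask whether collapse can be avoided when the average degree is of order $\log n$.

We answer this question and improve their theorem in three ways.

1. **Sparsity.** The optimal rates hold down to the threshold at which the real-data MLE ceases to exist, including its leading constant. For bounded $L$, our condition is necessary and sufficient.
2. **Horizon.** The rates hold on a single event for all $t\ge1$, with no restriction on $L$, and the iterates converge.
3. **Constants.** We determine the leading constant of the $\ell_2$ error under the same condition, and that of the standardized entrywise error when $np\gg\log n$.

We also prove asymptotic normality under a condition that does not involve the number of rounds.

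### 1.1 Related Works

**Ranking.** Ford (1957) characterized existence of the MLE by strong connectivity of the win graph. For a single real dataset with $np\ge C\log n$ and $C$ large, the optimal rates are due to Chen et al. (2019) for a regularized MLE and to Chen et al. (2022) for the MLE itself. The latter paper also found the sharp top-$K$ threshold, and Gao et al. (2023) proved asymptotic normality on sparse graphs.

For general graphs, Han et al. (2026) expand the likelihood about a one-step estimate, and Yang and Ma (2026) control level sets of the error. Our one-step lemma uses both devices. Yang and Ma also allow adaptively added comparisons, but these are drawn from the true model. None of these results covers data generated by earlier estimates.

**Model collapse.** The factor $\pi^2/6$ for accumulating data was found by Gerstgrasser et al. (2024) in linear regression and extended to exponential families of fixed dimension by Dey and Donoho (2024). Barzilai and Shamir (2025) gave non-asymptotic bounds for iterative MLE. Related recursions converge in the theory of parametric martingale posteriors (Fong and Yiu, 2024). The closest work is Jin and Yu (2026). We take from it the model and the decomposition of each increment into a martingale difference and a remainder.

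### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $\|M\|$ for the operator norm and $M^\dagger$ for the pseudoinverse. Functions of vectors, such as $u^2$, $|u|$ and $e^u$, act entrywise, as do inequalities between vectors. Constants $c,C>0$ may change between lines, and $a\lesssim a'$ means $a\le Ca'$. We set
$$d=np,\qquad k=\frac{\log n}{\log\log n},\qquad \gamma_t=\frac{\log(nt)}{\log n},\qquad \eta_T=\frac{\gamma_{T+1}}{\sqrt{T+1}},\qquad v_t=\sum_{s=1}^t\frac1{s^2}.$$
Thus $\eta_0=v_1=1$ and $v_\infty=\pi^2/6$.

### 1.3 Roadmap

Section 2 defines the procedure and Section 3 states the results. Section 4 sketches the main proof, and Section 5 lists open questions. Appendices A–E contain the complete proofs.

## 2 Model Formulation

Let $\Theta=\{\theta\in\mathbb R^n:\mathbf 1^\top\theta=0\}$. We assume that $\theta^*\in\Theta$ and $\|\theta^*\|_\infty\le b$ for a fixed $b$, and we put $q=\sigma(-2b)$.

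**Algorithm 1 (iterative MLE).** Set $\theta^{(0)}=\theta^*$. For $t=1,2,\dots$:

1. Draw a fresh graph from $\mathcal G(n,p)$, with adjacency matrix $G^{(t)}$.
2. On each edge, draw $L$ independent BTL comparisons with scores $\theta^{(t-1)}$. Let $y_{ij}^{(t)}=1-y_{ji}^{(t)}$ be the fraction won by $i$.
3. Compute
$$\theta^{(t)}=\arg\min_{\theta\in\Theta}\sum_{s\le t}\sum_{i<j}G_{ij}^{(s)}\Big\{\log(1+e^{\theta_i-\theta_j})-y_{ij}^{(s)}(\theta_i-\theta_j)\Big\}.$$

The first batch is real and all later batches are synthetic. The iterates are those of Jin and Yu (2026), who number the batches from zero. We say that $\theta^{(t)}$ *exists* if there is a unique minimizer. Otherwise the procedure stops.

Our sparsity condition is stated in terms of
$$\Lambda_i^\pm=p\sum_{j\ne i}\Big\{1-\sigma\big(\mp(\theta_i^*-\theta_j^*)\big)^L\Big\},\qquad Z_n=\sum_{i=1}^n\big(e^{-\Lambda_i^+}+e^{-\Lambda_i^-}\big).$$
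In the real data, $\Lambda_i^+$ is the expected number of opponents that $i$ beats at least once, and $\Lambda_i^-$ is the expected number that beat $i$ at least once. On sparse graphs, $Z_n$ approximates the expected number of winless items plus the expected number of unbeaten items.

## 3 Main Results

### 3.1 Rate of Convergence of Iterative MLE

**Theorem 3.1 (optimal rates in all rounds).** *Fix $0<\beta<\alpha$. There is $C=C(\alpha,\beta,b)$ such that the following holds for all $n\ge2$, $p$, $L\ge1$ and $\theta^*$ with*
$$Z_n\le n^{-\alpha}.\tag{3.1}$$
*With probability at least $1-Cn^{-\beta}$, every $\theta^{(t)}$ exists, the sequence converges to a limit $\theta^{(\infty)}$, and*
$$\sup_{1\le t\le\infty}\|\theta^{(t)}-\theta^*\|_2\le \frac{C}{\sqrt{pL}},\qquad \sup_{1\le t\le\infty}\|\theta^{(t)}-\theta^*\|_\infty\le C\sqrt{\frac{\log n}{npL}}.\tag{3.2}$$
*More generally, on the same event, for all $0\le T<t\le\infty$,*
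$$\|\theta^{(t)}-\theta^{(T)}\|_2\le \frac{C\eta_T}{\sqrt{pL}},\qquad \|\theta^{(t)}-\theta^{(T)}\|_\infty\le C\eta_T\sqrt{\frac{\log n}{npL}}.\tag{3.3}$$

*Proof.* See Appendix B. ∎

If $(n-1)p\ge 8q^{-1}\log n$, then (3.1) holds with $\alpha=6$. This recovers the conclusion of Jin and Yu, with their failure probability $O(n^{-5})$, without (1.1) and without any bound on $t$ or $L$. The next result is the converse.

**Proposition 3.1 (necessity).** *Let $n\to\infty$.*

*(i) If $Z_n\to\infty$, then $\mathbb P(\theta^{(1)}\text{ exists})\to0$.*

*(ii) If $L$ is bounded and $Z_n\ge n^{-o(1)}$, then for every fixed $C$,*
$$\mathbb P\Big(\theta^{(1)}\text{ exists and }\|\theta^{(1)}-\theta^*\|_\infty\le C\sqrt{\log n/(npL)}\Big)\to0.$$

*Proof.* See Appendix D. ∎

Hence, for bounded $L$, (3.2) holds for some constant $C$ with probability tending to one *if and only if* $\limsup_n \log Z_n/\log n<0$.

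For arbitrary $L$, let $p_c$ be the value of $p$ at which $Z_n=1$. Since $q(n-1)p\le\Lambda_i^\pm\le(n-1)p$, we have $\log(2n)\le(n-1)p_c\le q^{-1}\log(2n)$. For equal scores, $(n-1)p_c=\log(2n)/(1-2^{-L})$.

**Corollary 3.1 (sharp threshold).** *Fix $\varepsilon\in(0,1)$. If $p\ge(1+\varepsilon)p_c$, then (3.2) holds with probability tending to one. If $p\le(1-\varepsilon)p_c$, then $\theta^{(1)}$ exists with probability tending to zero.*

*Proof.* Each $\Lambda_i^\pm$ is linear in $p$ and is at least $q\log n$ at $p_c$. So $Z_n\le n^{-\varepsilon q}$ in the first case and $Z_n\ge n^{\varepsilon q}$ in the second. ∎

Although the rates do not deteriorate, the constants do. Let
$$\mathcal I=pL\sum_{i<j}\sigma'(\theta_i^*-\theta_j^*)(e_i-e_j)(e_i-e_j)^\top$$
be the Fisher information of the real data, and let $I_i=\mathcal I_{ii}\asymp npL$.

**Theorem 3.2 (exact errors).** *Let $n\to\infty$ and assume (3.1) for a fixed $\alpha>0$. Then*
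$$\sup_{1\le t\le\infty}\left|\frac{\|\theta^{(t)}-\theta^*\|_2^2}{v_t\sum_iI_i^{-1}}-1\right|=o_{\mathbb P}(1).\tag{3.4}$$
*If also $np/\log n\to\infty$, then for any deterministic nonempty $J=J_n\subseteq[n]$ and either sign,*
$$\sup_{1\le t\le\infty}\left|\max_{i\in J}\Big\{\pm\sqrt{I_i/v_t}\,(\theta_i^{(t)}-\theta_i^*)\Big\}-\sqrt{2\log|J|}\right|=o_{\mathbb P}(\sqrt{\log n}).\tag{3.5}$$

*Proof.* See Appendix E. ∎

For $1\le K<n$, let $\Delta_K>0$ be the gap between the $K$th and $(K+1)$st largest scores. Put
$$\Delta^*(T)=\sqrt{2v_T/\min_iI_i}\,\Big(\sqrt{\log K}+\sqrt{\log(n-K)}\Big).$$

**Corollary 3.2 (exact top-$K$ recovery).** *Let $np/\log n\to\infty$, and fix $\varepsilon\in(0,1)$ and $1\le T\le\infty$. Each of the following holds with probability tending to one.*

*(i) If $\Delta_K\ge(1+\varepsilon)\Delta^*(T)$, every $\theta^{(t)}$ with $t\le T$ identifies the top-$K$ set.*

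*(ii) If the scores take two values and $\Delta_K\le(1-\varepsilon)\Delta^*(T)$, no $\theta^{(t)}$ with $t\ge T$ identifies it.*

*Proof.* Apply (3.5) to the true top-$K$ set with the minus sign, and to its complement with the plus sign. One of these sets has at least $n/2$ elements. Hence the smallest estimate in the first set minus the largest in the second is at least $\Delta_K-(1+o_{\mathbb P}(1))\Delta^*(t)$, uniformly in $t$. This proves (i). In (ii), $\Delta_K\to0$, so $\max_iI_i/\min_iI_i\to1$ and the same expression holds with equality. ∎

At $T=1$, this threshold has the form found by Chen et al. (2022). For two-valued scores, there is thus a window of sample sizes, of ratio $\pi^2/6$, in which the real-data MLE finds the top $K$ items and the limiting estimate does not.

### 3.2 Asymptotic Normality of Iterative MLE

**Theorem 3.3.** *Assume (3.1) for a fixed $\alpha>0$. Let $\mathbf c=\mathbf c_n\in\Theta\setminus\{0\}$ be deterministic, with*
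$$\frac{\|\mathbf c\|_1}{\|\mathbf c\|_2}\cdot\frac{k}{\sqrt{npL}}\to0.\tag{3.6}$$
*Then, for every deterministic sequence $t=t_n\in\{1,2,\dots,\infty\}$,*
$$\frac{\mathbf c^\top(\theta^{(t)}-\theta^*)}{\sqrt{v_t\,\mathbf c^\top\mathcal I^\dagger\mathbf c}}\rightsquigarrow\mathcal N(0,1).$$

*Proof.* See Appendix E. ∎

For a single score or a score difference, (3.6) reads $npL\gg(\log n/\log\log n)^2$. The corresponding result of Jin and Yu requires $np^2L\gg\log^2n\,\log^2t$.

## 4 Proof Sketch of Theorem 3.1

Write $\theta^{(t)}-\theta^{(t-1)}=u^{(t)}+r^{(t)}$, where $u^{(t)}$ is the Newton step. We stop the process when it leaves a box $\|\theta\|_\infty\le B$.

**Step I: Summable remainders.** The $u^{(t)}$ are martingale differences of order $1/t$. The vector $e^{r^{(t)}}$ satisfies a linear inequality for a random walk on the comparison graph. This walk quickly leaves the small set where $r^{(t)}$ is large, which gives $\|r^{(t)}\|_\infty\lesssim(\gamma_t/t)^2\log n/(dL)$. The remainder bound of Jin and Yu decays like $1/t$. Ours is summable, so the horizon plays no role.

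**Step II: The first rounds.** Near the threshold, the errors are of constant order, and the constants in Step I grow with $B$. So Step I cannot by itself keep the iterates in the box. We compare each item's win and loss totals with a Pólya urn and show that both grow linearly. This bounds $\theta^{(T_0)}$, for any fixed $T_0$ and large $n$, by a constant that depends on neither $T_0$ nor $B$.

**Step III: All later rounds.** For large $T_0$, Step I shows that the iterates stay within distance one of $\theta^{(T_0)}$. Hence they never leave the box.

## 5 Discussion

Accumulating synthetic comparisons does not move the sparsity threshold for optimal estimation, however many rounds are run. Its cost is the variance factor $v_t\le\pi^2/6$.

Three questions remain. We have not treated the window $p=(1+o(1))p_c$ for unbounded $L$. Theorem 3.3 does not reach $np\asymp\log n$ when $L$ is bounded. Finally, we assume bounded scores and the same $(p,L)$ in every round, and adaptively chosen synthetic designs would need further arguments.

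## A Preliminaries

In Appendices A–C we assume (3.1). Constants depend only on $\alpha,\beta,b$ and on any parameters fixed in a lemma. We may assume that $n$ exceeds such a constant, since Theorem 3.1 is otherwise vacuous for large $C$. Because $Z_n\ge2ne^{-(n-1)p}$,
$$d\ge(n-1)p\ge(1+\alpha)\log n.\tag{A.1}$$

We construct the outcomes from independent uniform variables on $[0,1]$, setting
$$y_{ij}^{(t)}=\frac1L\sum_{l\le L}1\{U_{ij}^{(t,l)}\le\sigma(\theta_i^{(t-1)}-\theta_j^{(t-1)})\},\qquad i<j.$$
Let $\mathcal F_t$ be generated by the graphs and uniforms of the first $t$ batches. Let $\mathcal H_t$ be generated by $\mathcal F_t$ and *all* the graphs. We use Ville's inequality: a nonnegative supermartingale ever reaches $x$ times its initial value with probability at most $1/x$.

For a symmetric nonnegative matrix $A$ with zero diagonal, define
$$\mu_A(\theta)_i=\sum_jA_{ij}\sigma(\theta_i-\theta_j),\qquad H_A(\theta)=\sum_{i<j}A_{ij}\sigma'(\theta_i-\theta_j)(e_i-e_j)(e_i-e_j)^\top.$$
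Then $H_A$ is the Jacobian of $\mu_A$, and $\mu_A(-\theta)=A\mathbf 1-\mu_A(\theta)$. We write $\mu_t,H_t$ when $A$ is
$$A_t=\frac1{td}\sum_{s\le t}G^{(s)}.$$

Let $W_i^+(t)=\sum_{s\le t}\sum_jG^{(s)}_{ij}y_{ij}^{(s)}$ be the win total of item $i$. The loss total $W_i^-(t)$ is defined with $y_{ji}^{(s)}$ in place of $y_{ij}^{(s)}$. The likelihood equation, in either of two equivalent forms, is
$$\mu_t(\pm\theta^{(t)})=W^\pm(t)/(td).\tag{A.2}$$
Using it at round $t-1$ (nothing is needed when $t=1$) gives
$$\frac{W^+(t)}{td}=\mu_t(\theta^{(t-1)})+\xi^{(t)},\qquad \xi_i^{(t)}=\frac1{td}\sum_jG_{ij}^{(t)}\Big(y_{ij}^{(t)}-\sigma(\theta_i^{(t-1)}-\theta_j^{(t-1)})\Big),\tag{A.3}$$
where $\xi^{(t)}\in\Theta$. The four lemmas below are proved in Appendix C.

**Lemma A.1 (graphs).** *There are $0<c_0\le1\le C_0$ and an event $\mathcal E\in\mathcal H_0$ of probability $1-O(n^{-\beta})$ on which:*

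*(a) For all $t\ge1$, the row sums of $A_t$ lie in $[c_0,C_0]$, and $\|A_t-n^{-1}\mathbf 1\mathbf 1^\top\|\le C_0/\sqrt{\log n}$.*

*(b) For all $t\ge1$, the degrees of $G^{(t)}$ are at most $C_0\gamma_td$.*

*(c) For all $t\le n$, $i\in[n]$, $x\in\mathbb R$ and both signs,*
$$\sum_j(A_t)_{ij}\sigma(x\pm\theta_j^*)\le\Big(1+\frac{C_0}{\sqrt t}\Big)\frac1n\sum_{j\ne i}\sigma(x\pm\theta_j^*).$$

Call $A$ *regular* if it satisfies the bounds in (a). For regular $A$, $\|\theta\|_\infty\le R$ and $x\in\Theta$,
$$x^\top H_A(\theta)x\ge\sigma'(2R)\Big(\sum_i(A\mathbf 1)_ix_i^2-x^\top Ax\Big)\ge\tfrac12c_0\sigma'(2R)\|x\|_2^2.\tag{A.4}$$
In particular, on $\mathcal E$ any solution of (A.2) in $\Theta$ is the unique minimizer.

**Lemma A.2 (one step).** *Fix $R_0,\epsilon_0>0$. For large $n$, the following holds. Let $A$ be regular, and let $\theta,u\in\Theta$ and $\omega>0$ satisfy*
$$\|\theta\|_\infty\le R_0,\qquad\|u\|_\infty\le\omega\sqrt{\log n}\le R_0,\qquad\|Au^2\|_\infty\le\omega^2.\tag{A.5}$$
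*Suppose that $w=\mu_A(\theta)+H_A(\theta)u$ satisfies $\epsilon_0\le w_i\le(A\mathbf 1)_i-\epsilon_0$ for all $i$. Then there is $r\in\Theta$ with $\mu_A(\theta+u+r)=w$, and*
$$|r_i|\lesssim u_i^2+k\omega^2\quad(i\in[n]),\qquad\|r\|_2\lesssim\|u\|_4^2\lesssim\omega^2\sqrt{n\log n}.\tag{A.6}$$

Given $\mathcal F_t$, the expected next increment of $W_i^\pm$ is
$$m_i^\pm(t)=p\sum_{j\ne i}\sigma\big(\pm(\theta_i^{(t)}-\theta_j^{(t)})\big).$$
Let $\nu_i^\pm$ be the first $t\ge1$ at which $\theta^{(t)}$ does not exist or the following inequality fails:
$$W_i^\pm(t)\le\big(t+(C_0+1)\sqrt t\big)\,m_i^\pm(t).\tag{A.7}$$

**Lemma A.3 (urn comparison).** *There is $\epsilon_1\in(0,1)$ such that, with probability $1-O(n^{-\beta})$, we have $W_i^\pm(t)\ge\epsilon_1td$ for all $i$, both signs and all integers $1\le t\le\nu_i^\pm$.*

Now fix
$$B=b+\log(2C_0/\epsilon_1)+1.$$
Let $\tau$ be the first $t\ge1$ at which $\theta^{(t)}$ does not exist or $\|\theta^{(t)}\|_\infty>B$. On the event $\mathcal E\cap\{t\le\tau\}\in\mathcal H_{t-1}$, set
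$$u^{(t)}=H_t(\theta^{(t-1)})^\dagger\xi^{(t)}.$$
Off this event, set $u^{(t)}=\xi^{(t)}=0$.

**Lemma A.4 (noise).** *For all $t\ge1$ and $x\in\mathbb R^n$,*
$$\mathbb E\big[e^{x^\top u^{(t)}}\mid\mathcal H_{t-1}\big]\le e^{V_t\|x\|_2^2/2},\qquad V_t=\frac{C\gamma_t}{t^2dL},\tag{A.8}$$
*and the same holds for $\xi^{(t)}$. Put $\omega_s^2=C_1\gamma_s^2/(s^2dL)$ for a large constant $C_1$. With probability $1-O(n^{-\beta})$,*
$$\|u^{(s)}\|_\infty\le\omega_s\sqrt{\log n},\qquad\|A_t(u^{(s)})^2\|_\infty\le\omega_s^2\qquad(1\le s\le t\le ns),\tag{A.9}$$
*and, for all integers $0\le T<t$,*
$$\Big\|\sum_{s=T+1}^tu^{(s)}\Big\|_2\lesssim\eta_T\sqrt{\frac n{dL}},\qquad\Big\|\sum_{s=T+1}^tu^{(s)}\Big\|_\infty\lesssim\eta_T\sqrt{\frac{\log n}{dL}}.\tag{A.10}$$

We will also use $\gamma_s\le1+\log s$ and
$$\sum_{s>T}\gamma_s^2/s^2\lesssim\eta_T^2.\tag{A.11}$$
The latter follows from $\gamma_s\le\gamma_{T+1}\big(1+\log(s/(T+1))\big)$ for $s>T$.

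## B Proof of Theorem 3.1

We work on the intersection of the events in Lemmas A.1, A.3 and A.4. The rest of the argument is deterministic.

### B.1 Step I

Let $t\le\tau$ be a positive integer. We apply Lemma A.2 with $A=A_t$, $\theta=\theta^{(t-1)}$, $u=u^{(t)}$ and $\omega=\omega_t$. By (A.1) and (A.9), condition (A.5) holds with $R_0=\max(B,\sqrt{C_1})$.

By (A.3), $w=W^+(t)/(td)$ and $A\mathbf 1-w=W^-(t)/(td)$. For $t=1$, all their entries are at least $\epsilon_1$ by Lemma A.3. For $t\ge2$, (A.2) gives
$$W_i^\pm(t)\ge W_i^\pm(t-1)\ge c_0\sigma(-2B)(t-1)d.$$
So we may take $\epsilon_0=\min(\epsilon_1,c_0\sigma(-2B)/2)$. Therefore $\theta^{(t)}$ exists, even when $t=\tau$, and
$$\theta^{(t)}=\theta^{(t-1)}+u^{(t)}+r^{(t)},\tag{B.1}$$
where $r^{(t)}$ satisfies (A.6).

Sum the remainders over $T<s\le t\le\tau$. By (A.11), the sum is $O(\eta_T^2\log n/(dL))$ in $\ell_\infty$ and $O(\eta_T^2\sqrt{n\log n}/(dL))$ in $\ell_2$. Since $\eta_T\le2$ and $\log n\le dL$, adding (A.10) proves (3.3) for all integers $0\le T<t\le\tau$, with some constant $C_2$.

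Fix an integer $T_0\ge1$ such that
$$C_2\,\frac{1+\log(T_0+1)}{\sqrt{T_0+1}}\le1.\tag{B.2}$$
None of the earlier constants depends on $T_0$.

### B.2 Step II

Let $t_1=\min(\tau,T_0)$, and take $n\ge T_0$. For $s\le t\le t_1$, Cauchy–Schwarz, (A.6) and (A.9) give
$$\big\|A_t|u^{(s)}+r^{(s)}|\big\|_\infty\lesssim\omega_s+k\omega_s^2\lesssim1/\log\log n.$$
Also, $n^{-1}\|x\|_1\le c_0^{-1}\|A_t|x|\|_\infty$ for every $x$, because the column sums of $A_t$ are at least $c_0$. Summing over $s$, both
$$\big\|A_t|\theta^{(t)}-\theta^*|\big\|_\infty\quad\text{and}\quad n^{-1}\|\theta^{(t)}-\theta^*\|_1$$
are at most $\delta_n=CT_0/\log\log n$. As $\sigma$ is $1$-Lipschitz, for $t\le t_1$ we obtain
$$\frac{W_i^\pm(t)}{td}\le\sum_j(A_t)_{ij}\sigma\big(\pm(\theta_i^{(t)}-\theta_j^*)\big)+\delta_n\tag{B.3}$$
and
$$\frac1n\sum_{j\ne i}\sigma\big(\pm(\theta_i^{(t)}-\theta_j^*)\big)\le\frac{m_i^\pm(t)}d+\delta_n.$$
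Together with Lemma A.1(c), these yield
$$\frac{W_i^\pm(t)}{td}\le\Big(1+\frac{C_0}{\sqrt t}\Big)\frac{m_i^\pm(t)}d+(C_0+2)\delta_n.$$

For $t<t_1$ we have $m_i^\pm(t)/d\ge\sigma(-2B)/2$. Take $n$ so large that
$$(C_0+2)\delta_n\le\frac{\sigma(-2B)}{2\sqrt{T_0}}\qquad\text{and}\qquad\delta_n\le\frac{\epsilon_1}2.$$
Then (A.7) holds for all $t<t_1$, so $\nu_i^\pm\ge t_1$. Lemma A.3, (B.3) and $\sigma(x)\le e^x$ now give
$$\epsilon_1\le C_0\exp\big(\pm\theta_i^{(t_1)}+b\big)+\epsilon_1/2$$
for both signs. Thus $\|\theta^{(t_1)}\|_\infty\le B-1$. In particular $t_1\ne\tau$, so $\tau>T_0$ and $\|\theta^{(T_0)}\|_\infty\le B-1$.

### B.3 Step III

Suppose that $\tau<\infty$. By Step I and (B.2), $\theta^{(\tau)}$ exists and $\|\theta^{(\tau)}-\theta^{(T_0)}\|_\infty\le1$. Hence $\|\theta^{(\tau)}\|_\infty\le B$, contradicting the definition of $\tau$.

So $\tau=\infty$, and (3.3) holds for all finite $t$. Since $\eta_T\to0$ as $T\to\infty$, the iterates form a Cauchy sequence, and (3.3) extends to $t=\infty$. Taking $T=0$ gives (3.2). ∎

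## C Proof of Auxiliary Lemmas in Appendix A

### C.1 Proof of Lemma A.1

*Degrees.* A row sum of $tdA_t$ is binomial with mean $t(n-1)p\ge td/2$. For $\lambda>0$, it is below $c_0td$ with probability at most
$$\exp\{-(1-e^{-\lambda}-2\lambda c_0)\,t(n-1)p\}.$$
By (A.1), this is at most $n^{-(1+\beta)t}$ if we take $\lambda$ large and then $c_0$ small. For large $C_0$, Chernoff's inequality shows that this row sum exceeds $C_0td$ with probability at most $2^{-C_0td}$. Likewise, a degree of $G^{(t)}$ exceeds $C_0\gamma_td$ with probability at most $2^{-C_0\gamma_td}$. Summed over $i$ and $t$, all these probabilities are $O(n^{-\beta})$.

*Spectrum.* Theorem 5.2 of Lei and Rinaldo (2015) gives the following. If $d\ge\log n$, then for each $a>0$ there is $C(a)$ such that $\|G^{(s)}-\mathbb EG^{(s)}\|\le C(a)\sqrt d$ with probability at least $1-n^{-a}$. Taking $a=\beta+3$ gives $\|A_t-\mathbb EA_t\|\lesssim d^{-1/2}$ for all $t\le n^3$.

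For $t>n^3$, Hoeffding's inequality bounds every entry of $td(A_t-\mathbb EA_t)$ by $C\sqrt{t\log t}$, with total failure probability $O(n^{-\beta})$. Then $\|A_t-\mathbb EA_t\|\lesssim n\sqrt{\log t/t}\,/d\lesssim1/d$. Finally, $\|\mathbb EA_t-n^{-1}\mathbf 1\mathbf 1^\top\|=1/n$.

*Part (c).* There are at most $2n$ nonempty sets of the form $S=\{j:\pm\theta_j^*>z\}$. By Bernstein's inequality and $d\ge\log n$, with probability $1-O(n^{-\beta})$,
$$\sum_{j\in S\setminus\{i\}}\big((A_t)_{ij}-1/n\big)\le C/\sqrt t$$
for all such $S$, all $i$ and all $t\le n$. Integrating over the level sets of $j\mapsto\sigma(x\pm\theta_j^*)$ gives
$$\sum_{j\ne i}\big((A_t)_{ij}-1/n\big)\sigma(x\pm\theta_j^*)\le C\sigma(x+b)/\sqrt t.$$
Since $n^{-1}\sum_{j\ne i}\sigma(x\pm\theta_j^*)\ge\frac12e^{-2b}\sigma(x+b)$, part (c) follows after enlarging $C_0$. ∎

### C.2 Proof of Lemma A.2

We drop the subscript $A$.

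*Bounded solutions satisfy (A.6).* Fix $R$. Assume (A.5), and suppose that $r\in\Theta$ solves $\mu(\theta+u+r)=w$ with $\|r\|_\infty\le R$. In this part, constants may depend on $R$.

Put $a=\theta+u$ and
$$\rho=\mu(a+r)-\mu(a)=\mu(\theta)+H(\theta)u-\mu(\theta+u).$$
Since $|\sigma''|\le1$,
$$|\rho_i|\le\tfrac12\sum_jA_{ij}(u_i-u_j)^2\le C_0u_i^2+(Au^2)_i.\tag{C.1}$$
We also have $\rho=\big(\int_0^1H(a+zr)\,dz\big)r$. So (A.4) and $\|A\|\le C_0$ give $\|r\|_2\lesssim\|\rho\|_2\lesssim\|u\|_4^2$. Moreover, $c_0\|u\|_2^2\le\mathbf 1^\top Au^2\le n\omega^2$, whence $\|u\|_4^2\le\|u\|_\infty\|u\|_2\lesssim\omega^2\sqrt{n\log n}$. This proves the $\ell_2$ bound.

For the entrywise bound we use $|\sigma''|\le\sigma'$, the self-concordance property exploited by Bach (2010). It gives $e^{-|z|}\le\sigma'(x+z)/\sigma'(x)\le e^{|z|}$. Integrating, for all real $x$ and $z$,
$$\sigma(x+z)-\sigma(x)\ge\sigma'(x)(1-e^{-z}).\tag{C.2}$$
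Let $D_i=\sum_jA_{ij}\sigma'(a_i-a_j)\ge c$ and $P_{ij}=A_{ij}\sigma'(a_i-a_j)/D_i$. The matrix $P$ is stochastic, and $P_{ij}\le CA_{ij}$. By (C.2),
$$\rho_i/D_i\ge1-e^{-r_i}(Pe^r)_i.$$
Multiplying by $e^{r_i}\le e^R$ and using (C.1), we obtain the linear inequality
$$e^r\le Pe^r+g,\qquad g=C(u^2+\omega^2\mathbf 1).\tag{C.3}$$
This is a discrete form of the Cole–Hopf substitution.

Let $m=k\omega^2$, $S=\{i:r_i>m\}$ and $f=(e^r-e^m\mathbf 1)_+$. Let $Q$ equal $P$ on $S\times S$ and vanish elsewhere. Then (C.3) gives $f\le Qf+g$. Iterating,
$$f\le g+\sum_{l=1}^{M-1}Q^lg+Q^Mf,\qquad M=\lceil3k\rceil.\tag{C.4}$$
For $l\ge1$, we have $\|Q^lg\|_\infty\le\|Qg\|_\infty\lesssim\|Ag\|_\infty\lesssim\omega^2$.

By the $\ell_2$ bound, $|S|/n\le\|r\|_2^2/(nm^2)\lesssim(\log\log n)^2/\log n$. Regularity therefore gives, for large $n$,
$$\|Q\|\le C\|A_{S\times S}\|\le C\Big(\frac{|S|}n+\frac{C_0}{\sqrt{\log n}}\Big)\le(\log n)^{-1/3}.$$
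Hence $\|Q\|^M\le1/n$, and $\|Q^Mf\|_\infty\le n^{-1}e^R\|r\|_2\lesssim\omega^2$. Since $r_i-m\le f_i$, (C.4) yields $r_i\le C(u_i^2+k\omega^2)$. The triple $(-\theta,-u,-r)$ satisfies the same assumptions, so the same bound holds for $-r_i$.

*Existence.* We may assume that $\epsilon_0\le c_0\sigma(-2R_0)$. Then $w(z)=\mu(\theta)+zH(\theta)u$ satisfies $\epsilon_0\le w_i(z)\le(A\mathbf 1)_i-\epsilon_0$ at $z=0$ and $z=1$, and hence on $[0,1]$. Put
$$R_1=R_0+\log(2C_0/\epsilon_0),\qquad R=R_1+2R_0+1.$$
Let $\mathcal S$ be the set of $z\in[0,1]$ for which $\mu(\theta+zu+r)=w(z)$ has a solution $r\in\Theta$ with $\|r\|_\infty\le R$. It contains $0$ and is closed by compactness.

Let $z\in\mathcal S$ and $\theta'=\theta+zu+r$. The first part, applied to $zu$, gives
$$\big\|A|\theta'-\theta|\big\|_\infty\lesssim\omega+k\omega^2\lesssim1/\log\log n.$$
This is at most $\epsilon_0/2$ for large $n$. Consequently,
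$$\epsilon_0\le\mu(\pm\theta')_i\le\sum_jA_{ij}\sigma\big(\pm(\theta_i'-\theta_j)\big)+\epsilon_0/2\le C_0e^{\pm\theta_i'+R_0}+\epsilon_0/2.$$
So $\|\theta'\|_\infty\le R_1$, and $\|r\|_\infty\le R-1$.

The map $\mu$ sends $\Theta$ into the hyperplane $\{x:\mathbf 1^\top x=\frac12\mathbf 1^\top A\mathbf 1\}$, which contains every $w(z)$. Its differential is invertible on $\Theta$ by (A.4). The inverse function theorem thus shows that $\mathcal S$ is open in $[0,1]$. Hence $1\in\mathcal S$, and the first part gives (A.6). ∎

### C.3 Proof of Lemma A.3

*The real batch.* Write $y=y_{ij}^{(1)}=Y/L$, where $Y$ is binomial with success probability at least $q$. On $\{Y\ge1\}$ we have $e^{-\lambda y}\le2L/(\lambda(Y+1))$. Also, $\mathbb E(Y+1)^{-1}\le1/((L+1)q)$ and $\mathbb P(y>0)\ge q$. Given $\delta\in(0,1/2)$, the choice $\lambda=2/(\delta q^2)$ therefore gives
$$\mathbb E[e^{-\lambda y};y>0]\le\delta\,\mathbb P(y>0).$$
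So $1-\mathbb Ee^{-\lambda y}\ge(1-\delta)\mathbb P(y>0)$, and by independence,
$$\mathbb Ee^{-\lambda W_i^\pm(1)}\le e^{-(1-\delta)\Lambda_i^\pm}.$$
Let $\epsilon_*=\delta q/(2\lambda)$. Since $\Lambda_i^\pm\ge qd/2$, Markov's and Hölder's inequalities give
$$\sum_{i,\pm}\mathbb P\big(W_i^\pm(1)<\epsilon_*d\big)\le\sum_{i,\pm}e^{-(1-2\delta)\Lambda_i^\pm}\le(2n)^{2\delta}Z_n^{1-2\delta}.$$
By (3.1), this is $O(n^{-\beta})$ for a small fixed $\delta$.

*The synthetic batches.* Fix an item and a sign, and write $x_t,m_t,\nu$ for $W_i^\pm(t),m_i^\pm(t),\nu_i^\pm$. Put $a_t=1/(t+(C_0+1)\sqrt t)$. Given $\mathcal F_t$, on $\{t<\nu\}$, the increment $x_{t+1}-x_t$ is a sum of independent $[0,1]$-valued variables with total mean $m_t\ge a_tx_t$. By convexity, for $\lambda>0$,
$$\mathbb E[e^{-\lambda x_{t+1}}\mid\mathcal F_t]\le\exp\big\{-x_t\big(\lambda+a_t(1-e^{-\lambda})\big)\big\}.$$

Define $\lambda_t=\log(1+z_t)$ by $\lambda_1=2(\beta+1)/\epsilon_*$ and $z_{t+1}=z_t/(1+a_t)$. Then
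$$\lambda_t-\lambda_{t+1}=\log\Big(1+\frac{a_tz_{t+1}}{1+z_{t+1}}\Big)\le a_t(1-e^{-\lambda_{t+1}}).$$
So $e^{-\lambda_tx_t}$, stopped at $\nu$, is an $(\mathcal F_t)$-supermartingale. Condition on $\mathcal F_1$ with $x_1\ge\epsilon_*d$. By Ville's inequality, $\lambda_tx_t\ge\lambda_1x_1/2$ for all integers $t\le\nu$, except with probability $e^{-\lambda_1x_1/2}\le n^{-\beta-1}$.

Finally, $0\le1/s-a_s\le(C_0+1)s^{-3/2}$ is summable, so
$$\prod_{s<t}(1+a_s)\ge c\prod_{s<t}(1+1/s)=ct.$$
Thus $\lambda_t\le z_t\le C/t$, which gives $x_t\ge\epsilon_1td$. A union bound over items and signs completes the proof. ∎

### C.4 Proof of Lemma A.4

On $\mathcal E\cap\{t\le\tau\}$, Hoeffding's lemma and Lemma A.1(b) give
$$\log\mathbb E\big[e^{x^\top\xi^{(t)}}\mid\mathcal H_{t-1}\big]\le\frac{\sum_{i<j}G_{ij}^{(t)}(x_i-x_j)^2}{8Lt^2d^2}\le\frac{C_0\gamma_t\|x\|_2^2}{4t^2dL}.$$
The matrix $H_t(\theta^{(t-1)})^\dagger$ is $\mathcal H_{t-1}$-measurable and has bounded norm by (A.4). This proves (A.8).

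Let $\kappa$ be a large constant. By (A.8),
$$\mathbb P\big((u_i^{(s)})^2>\kappa V_s\log(ns)\big)\le2(ns)^{-\kappa/2}.$$

For the local averages we use the Gaussian linearization of Hsu et al. (2012). Work on $\mathcal E$, and let $a_j=(A_t)_{ij}\le1/d$, which is $\mathcal H_0$-measurable. Put $\lambda=d/(4V_s)$, and let $g_j$ be independent standard normal variables. Then
$$\mathbb E\Big[e^{\lambda\sum_ja_j(u_j^{(s)})^2}\Bigm|\mathcal H_{s-1}\Big]=\mathbb E\Big[e^{\sum_j\sqrt{2\lambda a_j}\,g_ju_j^{(s)}}\Bigm|\mathcal H_{s-1}\Big]\le\prod_j(1-da_j/2)^{-1/2}\le e^{C_0d/2}.$$
For $\kappa\ge4C_0$, the sum $\sum_ja_j(u_j^{(s)})^2$ therefore exceeds $\kappa\gamma_sV_s$ with probability at most $e^{-\kappa\gamma_sd/8}\le(ns)^{-\kappa/8}$. For each $s$ there are at most $n^2s$ pairs $(i,t)$. A union bound proves (A.9).

By (A.11), $\sum_{s>T}V_s\lesssim\gamma_{T+1}/((T+1)dL)$. For a unit vector $x$, Ville's inequality applied to the exponential supermartingale from (A.8) gives
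$$\mathbb P\Big(\sup_{t>T}\Big|\sum_{s=T+1}^tx^\top u^{(s)}\Big|^2>2z\sum_{s>T}V_s\Big)\le2e^{-z}.$$
Apply this to the coordinate vectors with $z=\kappa\gamma_{T+1}\log n$. Apply it also to a $1/2$-net of the unit sphere, of size at most $5^n$, with $z=\kappa\gamma_{T+1}n$. Summing over these vectors and over $T\ge0$ proves (A.10). ∎

## D Proof of Proposition 3.1

We adapt the classical second-moment count of isolated vertices. By symmetry and passage to subsequences, assume that $\sum_ie^{-\Lambda_i^+}\ge Z_n/2$. In both parts, $Z_n\ge1/n$ eventually, so $d=O(\log n)$ and $np^2\to0$.

Let $N_i$ be the number of opponents that $i$ beats at least once in the real data. It is a sum of independent Bernoulli variables with parameters in $[qp,p]$. Hence $\mathbb P(N_i=0)=(1+o(1))e^{-\Lambda_i^+}$, uniformly in $i$.

For an integer $m\ge0$, let $E_i=\{N_i\le m\}$. Ignoring the pair $\{i,j\}$ enlarges $E_i$ and $E_j$ to independent events, and multiplies each probability by at most $1/(1-p)$. Thus
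$$\mathbb P(E_i\cap E_j)\le(1-p)^{-2}\mathbb P(E_i)\mathbb P(E_j).$$
If $M_n=\sum_i\mathbb P(E_i)\to\infty$, Chebyshev's inequality shows that $(1+o_{\mathbb P}(1))M_n$ of these events occur.

(i) Take $m=0$. With probability tending to one, some item has no wins. If it is isolated, a minimizer cannot be unique. Otherwise (A.2) has no solution.

(ii) If $d\le\frac12\log n$, then $Z_n\to\infty$ and (i) applies. So assume that $d>\frac12\log n$, in which case $\sqrt{\log n/(npL)}$ is bounded. Fix $0<\delta\le q/4$ and take $m=\lfloor\delta d\rfloor$. Then
$$\mathbb P(N_i=m)\ge\binom{n-1}m(qp)^m\,\mathbb P(N_i=0)\ge2^m\,\mathbb P(N_i=0),$$
so $M_n\ge2^mn^{-o(1)}\to\infty$.

Condition on the set of opponents beaten by $i$. Each remaining item is then adjacent to $i$ independently, with probability at least $pq^L$. So, given $E_i$, the degree of $i$ is below $q^Ld/2$ with probability $o(1)$, uniformly in $i$. By Markov's inequality, only $o_{\mathbb P}(M_n)$ items satisfy $E_i$ and have such a small degree.

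With probability tending to one, some item therefore has $W_i^+(1)\le\delta d$ and degree at least $q^Ld/2$. If $\theta^{(1)}$ exists, (A.2) gives
$$\sigma\big(-2\|\theta^{(1)}\|_\infty\big)\le2\delta q^{-L}.$$
Since $L$ is bounded and $\delta$ is arbitrary, the claim follows. ∎

## E Proof of Theorems 3.2 and 3.3

We first fix $t$, and allow constants to depend on it. The last subsection removes this restriction. We use the event of Appendix B, whose probability tends to one.

### E.1 Reduction to independent sums

Let $y_{ij}^{*(s)}$ be constructed from the same uniforms as $y_{ij}^{(s)}$, but with scores $\theta^*$. Put
$$\zeta_i^{(s)}=\frac1{sd}\sum_jG_{ij}^{(s)}\big(y_{ij}^{*(s)}-\sigma(\theta_i^*-\theta_j^*)\big),\qquad S=\sum_{s\le t}\zeta^{(s)}.$$
Let $\bar H=\mathcal I/(dL)=\mathbb EH_s(\theta^*)$, $h_i=\bar H_{ii}\asymp1$ and $X_i=S_i/h_i$. Then $\operatorname{Cov}(S)=v_t\bar H/(dL)$ and $\operatorname{Var}X_i=v_t/I_i$.

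**Lemma E.1.** *Assume (3.1) and fix $t$.*

*(a) $\|\theta^{(t)}-\theta^*-X\|_2=o_{\mathbb P}(\sqrt{n/(dL)})$.*

*(b) If $d/\log n\to\infty$, then $\|\theta^{(t)}-\theta^*-X\|_\infty=o_{\mathbb P}(\sqrt{\log n/(dL)})$.*

*(c) If $\mathbf c\in\Theta$ is a unit vector satisfying (3.6), then $\mathbf c^\top(\theta^{(t)}-\theta^*)=\mathbf c^\top\bar H^\dagger S+o_{\mathbb P}(1/\sqrt{dL})$.*

*Proof.* We treat each increment (B.1) with $s\le t$. By (A.6), (A.8) and (A.9),
$$\|r^{(s)}\|_2\lesssim\|u^{(s)}\|_4^2=O_{\mathbb P}\big(\sqrt n/(dL)\big),\qquad\|r^{(s)}\|_\infty\lesssim\log n/(dL).$$
The same bounds give, for the sum over all rounds,
$$\sum_{s\ge1}|\mathbf c^\top r^{(s)}|\lesssim\sum_{s\ge1}\sum_i|\mathbf c_i|\big((u_i^{(s)})^2+k\omega_s^2\big)=O_{\mathbb P}\Big(\frac{k\|\mathbf c\|_1}{dL}\Big).\tag{E.1}$$
So the remainders are negligible in all three parts.

Drop the superscript $s$, and write $A=A_s$, $H=H_s(\theta^{(s-1)})$ and $\Delta=\theta^{(s-1)}-\theta^*$. Conditional calculations below are given $\mathcal H_{s-1}$, on $\mathcal E\cap\{s\le\tau\}$. Define
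$$\phi_i=\Big|\sum_{j\ne i}(A_{ij}-1/n)\sigma'(\theta_i^*-\theta_j^*)\Big|+\sum_jA_{ij}|\Delta_i-\Delta_j|.$$
Then $|H_{ii}-h_i|\le\phi_i\le C$. The first term of $\phi_i$ has mean $O(d^{-1/2})$, so the $\ell_2$ bound in (3.2) gives $n^{-1}\sum_i\phi_i=o_{\mathbb P}(1)$. If $d/\log n\to\infty$, Bernstein's inequality and the $\ell_\infty$ bound in (3.2) give $\max_i\phi_i=o_{\mathbb P}(1)$.

From $Hu=\xi$,
$$u_i-\frac{\zeta_i}{h_i}=-\sum_{j\ne i}\frac{H_{ij}}{H_{ii}}u_j+\Big(\frac1{H_{ii}}-\frac1{h_i}\Big)\xi_i+\frac{\xi_i-\zeta_i}{h_i}.$$
We have $\sum_jA_{ij}^2\le C_0/d$. By (A.8), the first two terms are therefore conditionally sub-Gaussian, with variance proxies $C/(d^2L)$ and $C\phi_i^2/(dL)$.

Two coupled outcomes on the pair $\{i,j\}$ differ with probability at most $|\Delta_i-\Delta_j|$. So the third term is a sum of conditionally independent centered variables, each bounded by $C/(dL)$, with total variance at most $C\phi_i/(dL)$.

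Summing conditional second moments over $i$ and applying Markov's inequality proves (a). The sub-Gaussian and Bernstein inequalities, with a union bound, give
$$\max_i\Big|u_i-\frac{\zeta_i}{h_i}\Big|\lesssim\sqrt{\frac{(d^{-1}+\max_i\phi_i)\log n}{dL}}+\frac{\log n}{dL}$$
with probability tending to one. This proves (b).

For (c), put $a=H^\dagger\mathbf c$ and $\bar a=\bar H^\dagger\mathbf c$. Then $\|\bar a\|_2\asymp1$ and $a-\bar a=H^\dagger(\bar H-H)\bar a$. Condition (3.6) implies $dL/\log n\to\infty$, so
$$\|H-H_s(\theta^*)\|\lesssim\|\Delta\|_\infty=o_{\mathbb P}(1).$$
By independence of the edges,
$$\mathbb E\|(H_s(\theta^*)-\bar H)\bar a\|_2^2\lesssim\frac1{nd}\sum_{i<j}(\bar a_i-\bar a_j)^2\lesssim\frac1d.$$
Hence $\|a-\bar a\|_2=o_{\mathbb P}(1)$. Finally,
$$\mathbf c^\top u-\bar a^\top\zeta=(a-\bar a)^\top\xi+\bar a^\top(\xi-\zeta)$$
has conditional second moment at most $C(\|a-\bar a\|_2^2+\|\Delta\|_\infty)/(dL)$. This proves (c). ∎

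### E.2 A fixed round

Write $S_i=\sum_{j\ne i}\chi_{ij}$, where $\chi_{ij}=-\chi_{ji}$ collects the terms of the pair $\{i,j\}$. These variables are centered and independent across pairs, with
$$\mathbb E\chi_{ij}^2\lesssim p/(d^2L),\qquad\mathbb E\chi_{ij}^4\lesssim p/(d^4L^2).$$

*The $\ell_2$ error.* We have $\mathbb ES_i^4\lesssim(dL)^{-2}$, and $\operatorname{Cov}(S_i^2,S_j^2)=\operatorname{Var}(\chi_{ij}^2)$ for $i\ne j$. Hence $\operatorname{Var}\|X\|_2^2\lesssim n/(dL)^2$, while $\mathbb E\|X\|_2^2=v_t\sum_iI_i^{-1}\asymp n/(dL)$. Chebyshev's inequality and Lemma E.1(a) prove (3.4) at round $t$.

*Normality.* Normalize $\|\mathbf c\|_2=1$. The sum $\bar a^\top S=\sum_{i<j}(\bar a_i-\bar a_j)\chi_{ij}$ has variance $v_t\mathbf c^\top\mathcal I^\dagger\mathbf c\asymp1/(dL)$. The fourth moments of its terms add up to $O(d^{-1}(dL)^{-2})$. Lyapunov's theorem and Lemma E.1(c) prove Theorem 3.3 at round $t$.

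*The entrywise error.* Assume $d/\log n\to\infty$, let $Y_i=\pm\sqrt{I_i/v_t}\,X_i$, and condition on the graphs. Each $Y_i$ is a sum of independent centered terms bounded by $C/\sqrt{dL}=o(1/\sqrt{\log n})$. Bernstein's inequality for the graphs shows that the conditional variances are $1+o_{\mathbb P}(1)$, uniformly in $i$. A second application, to the outcomes, gives
$$\max_{i\in J}Y_i\le\sqrt{2\log|J|}+o_{\mathbb P}(\sqrt{\log n}).$$

For the lower bound, pass to a subsequence on which $\log|J|/\log n$ converges. If the limit is zero, it suffices that a single $Y_i$ is $O_{\mathbb P}(1)$.

Otherwise, choose $J'\subseteq J$ with $\lceil|J|/\log n\rceil$ elements. For $i\in J'$, let $Y_i'$ be $Y_i$ with all comparisons inside $J'$ removed. By Bernstein's inequality, each item has $o_{\mathbb P}(d)$ edges into $J'$ in the first $t$ graphs, uniformly over items. So the removed parts have conditional variance $o_{\mathbb P}(1)$ uniformly, and Bernstein's inequality gives
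$$\max_{i\in J'}|Y_i-Y_i'|=o_{\mathbb P}(\sqrt{\log n}).$$
The $Y_i'$ are conditionally independent, with variances $1+o_{\mathbb P}(1)$ uniformly.

We now use Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2). For every $\delta>0$ there are $x_0,c>0$ with the following property. If $Y$ has variance one and is a sum of independent centered variables bounded by $M$, then
$$\mathbb P(Y>x)\ge e^{-(1+\delta)x^2/2}\qquad\text{for }x_0\le x\le c/M.$$
Take $\delta\in(0,1)$ and $x=(1-\delta)\sqrt{2\log|J'|}$. Each standardized $Y_i'$ exceeds $x$ with conditional probability at least $|J'|^{-(1-\delta)}$. By independence, at least one does so with probability tending to one. Since $\delta$ is arbitrary and $\log|J'|\sim\log|J|$, this gives the matching lower bound. Lemma E.1(b) now proves (3.5) at round $t$.

### E.3 All rounds

Fix $T\ge1$. Section E.2 covers the finitely many rounds $t\le T$. For $t>T$ we have $v_t-v_T\le1/T$. By (3.2) and (3.3), replacing $t$ by $T$ changes the ratio in (3.4) by at most $C(\eta_T+1/T)$. It changes the maximum in (3.5) by at most $C(\eta_T+1/T)\sqrt{\log n}$. Here $C$ does not depend on $T$ or $t$. Letting $n\to\infty$ and then $T\to\infty$ proves Theorem 3.2.

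For Theorem 3.3, pass to a subsequence on which $t_n$ is either a finite constant or tends to infinity. The first case was proved above. In the second, take $\|\mathbf c\|_2=1$. By (A.8), the martingale sum $\sqrt{dL}\sum_{T<s\le t_n}\mathbf c^\top u^{(s)}$ has variance $O(\eta_T^2)$. By (E.1), the remainders contribute $o_{\mathbb P}(1)$ on the same scale. Apply the result at round $T$, and let $n\to\infty$ and then $T\to\infty$. ∎
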